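# Lower Bounds and Optimal Elimination Strategies for MAP Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable elimination solves MAP at a cost exponential in the constrained width of a network, which can far exceed its treewidth. This paper shows that no monotone method does substantially better on any network structure. Specifically, we consider circuits whose gates are nondecreasing functions defined from arithmetic, exponentials, logarithms and case distinctions. For every structure, every choice of cardinalities and every set of MAP variables, such a circuit needs at least $\tau/3$ gates, where $\tau$ is the size of the largest potential under the best valid elimination order. The bound is unconditional, and elimination matches it up to a factor linear in the number of variables and potentials.

We then consider approximation. We show that the same bound, with the unconstrained width, holds for approximating MAP, MPE or the probability of evidence within any factor that is independent of the parameters. Here the gates may be arbitrary nondecreasing functions. The two widths therefore give the precise exponents of exact and of bounded-factor monotone inference.

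## 1. Introduction

A MAP query sums a product of potentials over some variables and then maximizes it over the others. Summing over all variables gives the probability of evidence (Pr), and maximizing over all of them gives the most probable explanation (MPE). Variable elimination solves all three problems. For MAP, however, the sums must be taken first, and this can raise the cost from linear to exponential.

Park and Darwiche (2004) asked whether this cost belongs to the problem or to the algorithm. They proved that no valid interleaving of sums and maximizations reduces the width, and that MAP is NP-complete on polytrees. De Campos (2011, 2020) extended the hardness to simpler networks. These results exhibit hard families. They do not say whether, for a given structure and query, some other dynamic program is much cheaper than elimination.

Partial answers are known for Pr and MPE. Under complexity assumptions, large treewidth implies hardness, with a loss in the exponent (Chandrasekaran, Srebro, & Harsha, 2008; Kwisthout, Bodlaender, & van der Gaag, 2010; Marx, 2010). Unconditional bounds are known for circuits over one semiring, following Jerrum and Snir (1982). The closest to ours is by Komarath, Pandey and Rahul (2022), who show that treewidth gives the exact exponent of monotone $(+,\times)$ circuits for homomorphism polynomials of a fixed graph. Korhonen (2021) proves treewidth lower bounds for $(\max,+)$ circuits solving weighted independent set on each graph of bounded degree. Such arguments expand a circuit into monomials, so they depend on the operations allowed. Indeed, allowing both min and max can give an exponential speedup (Jukna & Seiwert, 2020). Bounds for arbitrary monotone gates are known for particular Boolean functions (Pudlák, 1997; Haken & Cook, 1999; Garg, Göös, Kamath, & Sokolov, 2018). We know of none that gives the exact exponent for every network, or that captures the constrained width.

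We answer the question for monotone computation. Section 2 states the results, and Section 3 reduces them to a combinatorial condition. Section 4 establishes that condition for approximate inference, where it yields the unconstrained width. Section 5 establishes it for exact MAP, where it yields the constrained width. Section 6 contains concluding remarks.

## 2. Monotone MAP Complexity

We first review elimination and define the circuits. We then state the general bounds, apply them to trees, and consider algorithms that are not monotone.

### 2.1 Elimination Review

A *structure* consists of $n\ge1$ variables $\mathbf X$, each with a finite number of states (at least two), and the scopes of $m$ potentials $\phi_1,\dots,\phi_m$. Every variable is mentioned by some potential. We write $\#\mathbf S$ for the number of instantiations of $\mathbf S\subseteq\mathbf X$. Given MAP variables $\mathbf Q$ and *summed* variables $\mathbf H=\mathbf X\setminus\mathbf Q$, the MAP value is

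$$M_{\mathbf Q}=\max_{\mathbf q}\sum_{\mathbf h}\prod_{i=1}^m\phi_i(\mathbf q\mathbf h).$$

Pr and MPE are the cases $\mathbf Q=\emptyset$ and $\mathbf Q=\mathbf X$. A Bayesian network query has this form once the evidence is entered. Conversely, any potentials with entries in $(0,1)$ arise, up to a constant factor, from a network with uniform roots and one observed child per potential.

To eliminate a variable, one multiplies the potentials that mention it and sums or maximizes it out. Let $\tau(\mathbf Q)$ be the size of the largest product formed, minimized over orders that eliminate $\mathbf Q$ last. In the convention of Park and Darwiche, $\tau(\mathbf Q)=2^{w_c+1}$ and $\tau(\emptyset)=2^{w+1}$, where $w_c$ and $w$ are the constrained and unconstrained widths.

Let $G$ be the graph joining variables that share a potential. A *summed component* $C$ is a connected component of $G[\mathbf H]$, and $N(C)\subseteq\mathbf Q$ is its set of neighbors. Let $G_{\mathbf Q}$ be $G$ with every $N(C)$ made into a clique.

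### 2.2 Monotone Circuits

A *circuit* for a structure is a directed acyclic graph with one input node for each entry of each potential. Every other node is a *gate*, which computes a real function of at most two children. One node is the output. The inputs range independently over $(0,1)$.

The circuit is *monotone* if each gate is nondecreasing on the values that its children can take. It is *tame* if each gate function is first-order definable over $(\mathbb R,+,\times,<,\exp)$ with real constants. This includes every function given by a finite formula using arithmetic, powers, exponentials, logarithms and case distinctions. Gates need not be continuous.

Elimination, mini-buckets (Dechter & Rish, 2003), and arithmetic circuits with symbolic parameters (Darwiche, 2003) all give tame monotone circuits. So does any fixed recursion built from sums, products, maxima, minima and power means. So does a neural network with nonnegative weights and ReLU, sigmoid or threshold units, at a constant number of gates per connection.

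### 2.3 Complexity for the General Case

**Theorem 1** *For every structure and every $\mathbf Q$, a tame monotone circuit that computes $M_{\mathbf Q}$ has at least $\tau(\mathbf Q)/3$ gates. Variable elimination gives one with at most $(m+n)\,\tau(\mathbf Q)$ gates.*

For the upper bound, elimination performs $m-1$ multiplications of potentials and $n$ eliminations, each with at most $\tau(\mathbf Q)$ gates. The lower bound is proved in Section 5.

**Theorem 2** *For every structure, every $\mathbf Q$ and every $\alpha\ge1$, a monotone circuit whose output always lies in $[M_{\mathbf Q}/\alpha,\ \alpha M_{\mathbf Q}]$ has at least $\tau(\emptyset)/3$ gates. The circuit need not be tame.*

The proof is in Section 4. The factor $\alpha$ may depend on the structure in any way. This bound is also tight once $\alpha\ge\#\mathbf H$, since MPE is within that factor of MAP and takes at most $(m+n)\,\tau(\emptyset)$ gates. For Pr and MPE it is tight for every $\alpha$.

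### 2.4 MAP on Trees

**Corollary 3** *Consider a tree with a binary summed root and $k$ binary MAP leaves, which has $4k+2$ parameters. A tame monotone circuit for its MAP value has at least $2^{k+1}/3$ gates. Yet the value can be computed with $O(k\log k)$ real operations and comparisons.*

*Proof:* The root is eliminated first, so $\tau(\mathbf Q)=2^{k+1}$. The algorithm is a standard parametric sweep. Let $a_{\mathbf q}$ and $b_{\mathbf q}$ be the logarithms of the two terms of the sum. Then

$$\ln(e^{a_{\mathbf q}}+e^{b_{\mathbf q}})=\max_{0\le t\le1}\ \bigl[\,ta_{\mathbf q}+(1-t)b_{\mathbf q}-t\ln t-(1-t)\ln(1-t)\,\bigr].$$

For fixed $t$ the leaves can be optimized separately, and each needs to switch state at most once as $t$ increases. Sorting the switching points gives at most $k+1$ candidates, which are scored incrementally. One of them is optimal. $\square$

The lower bound here is exponential in the number of inputs. The corollary also shows that Theorem 1 does not extend to all algorithms.

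### 2.5 Results for Unrestricted Algorithms

When cardinalities may grow, the constrained width governs arbitrary algorithms as well, in a coarser and conditional sense.

**Theorem 4** *Assume $\mathrm{FPT}\ne\mathrm{W}[1]$. Let $\mathcal C$ be a recursively enumerable class of pairs, each consisting of a list of scopes of bounded size and a set $\mathbf Q$. MAP on $\mathcal C$, with arbitrary cardinalities and nonnegative rational entries, is solvable in polynomial time if and only if the graphs $G_{\mathbf Q}$ have bounded treewidth.*

The proof, in Appendix A, combines Grohe's (2007) theorem with the clause selection device of Park and Darwiche.

In summary:

- Exact MAP costs $2^{w_c}$ with tame monotone gates, up to a factor $O(m+n)$, on every structure.
- Approximating MAP within some bounded factor costs $2^{w}$ with arbitrary monotone gates, in the same sense.
- Pr and MPE cost $2^w$ with arbitrary monotone gates, whether computed exactly or approximately.

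## 3. Bounding Size by Width

Both lower bounds identify, for each complete instantiation $\mathbf x$, the nodes that account for $\mathbf x$. This section shows that some such gate must be specific to the values of many variables, so that many gates are needed.

Call $\mathbf S\subseteq\mathbf X$ *small* if $\#\mathbf S<\tau(\mathbf Q)$. The next lemma is a weighted form of a theorem of Seymour and Thomas (1993), and is proved in Appendix A. Atserias, Bulatov and Dalmau (2007) used the same duality to prove lower bounds for local consistency.

**Lemma 5** *One can assign to each small set $\mathbf S$ a connected component $\beta(\mathbf S)$ of $G_{\mathbf Q}-\mathbf S$ so that $\beta(\mathbf S')\subseteq\beta(\mathbf S)$ whenever $\mathbf S\subseteq\mathbf S'$ are small.*

Let $A$ be a set of complete instantiations and let $\mathbf x=\mathbf q\mathbf h\in A$. Define $\mathrm{Fix}(A,\mathbf x)$ to contain

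- the summed variables that are constant over $A$, and
- the MAP variables that are constant over the members of $A$ whose summed part is $\mathbf h$.

Shrinking $A$ while keeping $\mathbf x$ can only enlarge this set.

A *trace* of a circuit specifies, for each $\mathbf x$, a set of *live* nodes, and for each live node a set of potentials that it *ignores* at $\mathbf x$. Write $A_g$ for the set of instantiations at which node $g$ is live. We require the following at every $\mathbf x$.

- **(C1)** The output is live and ignores no potential.
- **(C2)** An input is live only if its entry is compatible with $\mathbf x$. It then ignores all potentials other than its own.
- **(C3)** A live gate ignores every potential that is ignored by all of its live children.
- **(C4)** Let $g$ be live, and let $X,Y\notin\mathrm{Fix}(A_g,\mathbf x)$ be equal or adjacent in $G_{\mathbf Q}$. If $\phi_i$ mentions $X$ and $\phi_j$ mentions $Y$, then $g$ ignores both or neither.

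**Lemma 6** *A circuit with a trace has at least $\tau(\mathbf Q)/3$ gates.*

*Proof:* Write $\tau=\tau(\mathbf Q)$. For any set $A$, we claim that at most a fraction $1/\tau$ of all instantiations $\mathbf x$ lie in $A$ and have $\mathrm{Fix}(A,\mathbf x)$ not small. Let $\mathbf H_0$ be the summed variables that are constant over $A$. At most a fraction $1/\#\mathbf H_0$ of the instantiations $\mathbf h$ occur in $A$. For each of these the fixed set has the form $\mathbf H_0\cup\mathbf Q_{\mathbf h}$. If it is not small, at most a fraction $1/\#\mathbf Q_{\mathbf h}\le\#\mathbf H_0/\tau$ of the instantiations $\mathbf q$ satisfy $\mathbf q\mathbf h\in A$. The claim follows.

For a gate $g$ and a nonempty set $J$ of its children, let $A_{g,J}$ contain the instantiations at which $g$ is live and its live children are exactly $J$. Suppose there are fewer than $\tau/3$ gates. Then there are fewer than $\tau$ such sets. By the claim, some $\mathbf x$ makes $\mathrm{Fix}(A_{g,J},\mathbf x)$ small for every $A_{g,J}$ that contains it. Fix this $\mathbf x$, and put $\mathbf S_g=\mathrm{Fix}(A_g,\mathbf x)$ for each live $g$.

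We show by induction that if $g$ is live and $\mathbf S_g$ is small, then $g$ ignores every potential that mentions a variable of $\beta(\mathbf S_g)$.

If $g$ is an input, $\mathbf S_g$ contains the scope of its potential, so (C2) applies. If $g$ is a gate with no live child, (C3) applies. Otherwise let $J$ be its live children and let $\mathbf B=\mathrm{Fix}(A_{g,J},\mathbf x)$. This set is small, and it contains $\mathbf S_g$ and every $\mathbf S_u$ with $u\in J$. Choose a potential that mentions a variable of $\beta(\mathbf B)$. Every $u\in J$ ignores it, because $\beta(\mathbf B)\subseteq\beta(\mathbf S_u)$. Hence $g$ ignores it by (C3). The component $\beta(\mathbf S_g)$ contains $\beta(\mathbf B)$, is connected, and avoids $\mathbf S_g$. Repeated use of (C4) completes the induction.

The output is always live, so its fixed set is empty. It therefore ignores some potential, contradicting (C1). $\square$

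To construct traces, we pass to logarithms. Let $\theta$ be the vector of logarithms of the entries, so all its coordinates are negative. Let $\theta_i(\mathbf x)$ be the coordinate of $\phi_i$ that is compatible with $\mathbf x$. We also replace the values of the inputs and the output by their logarithms, which preserves monotonicity and tameness. Each node is then a nondecreasing function $g(\theta)$.

Let $\mathbf 1_i$ be the indicator vector of the entries of $\phi_i$, and let $\mathbf 1=\sum_i\mathbf 1_i$. Suppose distinct potentials $\phi_i$ and $\phi_j$ both mention $X$. For a state $x$ of $X$, the *transfer* $t^x_{ij}$ is $+1$ on the entries of $\phi_i$ with $X=x$, is $-1$ on the entries of $\phi_j$ with $X=x$, and is zero elsewhere. Transfers are the usual reparameterizations of a graphical model (Wainwright, Jaakkola, & Willsky, 2005). They leave every sum $\sum_i\theta_i(\mathbf x)$ unchanged, and

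$$\sum_x t^x_{ij}=\mathbf 1_i-\mathbf 1_j. \tag{1}$$

## 4. Lower Bounds when the Answer is Approximate

We prove Theorem 2 by constructing a trace in which all variables count as summed, so that $G_{\mathbf Q}=G$. We examine inputs at which all instantiations tie. A node will be live at $\mathbf x$ if it loses little when the entries incompatible with $\mathbf x$ are suppressed.

Since MAP is within a factor $\#\mathbf H$ of MPE, the output $F$ satisfies

$$\Bigl|F(\theta)-\max_{\mathbf x}\sum_i\theta_i(\mathbf x)\Bigr|\le c \tag{2}$$

for some constant $c$. Let $\Lambda$ be the lattice generated by the vectors $\mathbf 1_i$ and all transfers. At a point of $\Lambda$, the sum in (2) does not depend on $\mathbf x$. Fix a basis of $\Lambda$, of size $k$, and let $B_R$ contain the lattice points whose coordinates in this basis lie in $[-R,R]$.

### 4.1 Finding a Uniform Grid

Arbitrary gates can behave differently at every location and scale. We remove this freedom with Ramsey theory, in the spirit of Moran, Snir and Manber (1985). We use Gallai's theorem (see Graham, Rothschild, & Spencer, 1990): for every $R$ and every finite number of colors, there is a $W$ such that each coloring of $B_W$ contains a monochromatic set $z_0+\lambda'B_R$, with $\lambda'$ a positive integer.

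Given a *floor* $b<0$, let $\theta^{\mathbf x}$ be $\theta$ with the entries incompatible with $\mathbf x$ replaced by $b$.

**Lemma 7** *For each integer $R\ge1$ there are $\psi_0\in\Lambda$, an integer $\lambda\ge1$, a floor, and a division of the pairs $(g,\mathbf x)$ into live and dead, with the following properties. Put $g_R(\xi)=g(\psi_0+\lambda\xi)$ and $g_R^{\mathbf x}(\xi)=g((\psi_0+\lambda\xi)^{\mathbf x})$. For all $\xi\in B_R$ we have $g_R^{\mathbf x}(\xi)\le g_R(\xi)$, and*

$$g_R(\xi)\le g_R^{\mathbf x}(\xi+\mathbf 1)\ \text{ if the pair is live},\qquad g_R^{\mathbf x}(\xi+R\mathbf 1)<g_R(\xi)\ \text{ if it is dead}.$$

*The output is always live. An input incompatible with $\mathbf x$ is dead at $\mathbf x$.*

*Proof:* Let $P$ be the number of pairs, and take $W$ from Gallai's theorem for $2^P$ colors. Choose integers $\rho_0>2c$ and $J>2^kP|B_W|$. Put $\rho_j=\rho_0(RW)^j$ and $N=W\rho_J$. Choose an integer $\kappa$ so that every entry of every point of $\Omega=B_{2N}-\kappa\mathbf 1$ is below $-\rho_J$. Choose the floor below all these entries.

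Say that $(g,\mathbf x)$ *passes* at $\psi\in\Omega$ with margin $\rho\in[0,\rho_J]$ if

$$g(\psi)\le g((\psi+\rho\mathbf 1)^{\mathbf x}).$$

Increasing the margin preserves passing. By (2), the output passes with margin $\rho_0$. An incompatible input never passes.

Call $j\in\{0,\dots,J-1\}$ *bad* for $\psi$ if some pair passes there with margin $\rho_{j+1}$ but not with margin $\rho_j$. Each $\psi$ has at most $P$ bad indices. Choose $j$ and $\psi_1\in B_N-\kappa\mathbf 1$ uniformly and independently. For fixed $z\in B_W$, the point $\psi_1+\rho_jz$ lies in $\Omega$, and $j$ is bad for it with probability at most

$$\frac{P\,|B_{2N}|}{J\,|B_N|}\le\frac{2^kP}{J}<\frac1{|B_W|}.$$

So we can fix $j$ and $\psi_1$ such that $j$ is bad for none of these points.

Color $z\in B_W$ by the set of pairs that pass at $\psi_1+\rho_jz$ with margin $\rho_j$. Take a monochromatic set $z_0+\lambda'B_R$, and declare the pairs in its color live. Put $\psi_0=\psi_1+\rho_jz_0$ and $\lambda=\rho_j\lambda'$. Since $1\le\lambda'\le W$, we have $\lambda\ge\rho_j$ and $R\lambda\le\rho_{j+1}$. Throughout the grid, live pairs therefore pass with margin $\lambda$, and dead pairs fail with margin $R\lambda$. $\square$

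### 4.2 Proof of Theorem 2

Infinitely many values of $R$ give the same division into live and dead pairs. We use that division and consider only those $R$.

Call $\eta\in\Lambda$ *harmless* for $g$ if, for each $\xi\in\Lambda$, we have $g_R(\xi+\eta)\ge g_R(\xi)$ for all sufficiently large $R$. Nonnegative vectors are harmless, and so are sums of harmless vectors. We need two further rules.

**(a)** *If $g$ is live at $\mathbf y$ and $\eta$ vanishes on the entries compatible with $\mathbf y$, then $\eta+\mathbf 1$ is harmless for $g$.* For large $R$,

$$g_R(\xi)\le g_R^{\mathbf y}(\xi+\mathbf 1)=g_R^{\mathbf y}(\xi+\mathbf 1+\eta)\le g_R(\xi+\mathbf 1+\eta).$$

**(b)** *If gate $g$ is live at $\mathbf x$ and $\eta$ is harmless for its children that are live at $\mathbf x$, then $\eta+\mathbf 1$ is harmless for $g$.* Let $R$ be large. A live child $u$ satisfies

$$u_R^{\mathbf x}(\xi+\mathbf 1)\le u_R(\xi+\mathbf 1)\le u_R(\xi+\mathbf 1+\eta).$$

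Since $\eta+R\mathbf 1\ge0$, a dead child satisfies

$$u_R^{\mathbf x}(\xi+\mathbf 1)\le u_R^{\mathbf x}(\xi+\mathbf 1+\eta+R\mathbf 1)<u_R(\xi+\mathbf 1+\eta).$$

The gate is monotone, so $g_R(\xi)\le g_R^{\mathbf x}(\xi+\mathbf 1)\le g_R(\xi+\mathbf 1+\eta)$.

Say that $g$ ignores $\phi_i$ if there is an integer $s\ge0$ such that $s\mathbf 1-\ell\,\mathbf 1_i$ is harmless for every integer $\ell\ge0$. We check the four conditions.

By (2), the output satisfies $F_R(s\mathbf 1-\ell\,\mathbf 1_i)-F_R(0)\le\lambda(sm-\ell)+2c$. This is negative when $\ell>sm+2c$, which gives (C1). Condition (C2) follows from Lemma 7, with $s=0$. Rule (b) gives (C3).

For (C4), let $g$ be live at $\mathbf x$ and let $X\notin\mathrm{Fix}(A_g,\mathbf x)$. Then $g$ is also live at some $\mathbf y$ that disagrees with the state $x$ of $X$ in $\mathbf x$. Let distinct potentials $\phi_i$ and $\phi_j$ mention $X$. In (1), the term $t^x_{ij}$ vanishes on the entries compatible with $\mathbf y$. The sum of the other terms vanishes on the entries compatible with $\mathbf x$. Two uses of rule (a) show that $2\cdot\mathbf 1+\ell(\mathbf 1_i-\mathbf 1_j)$ is harmless for every $\ell$. Adding this vector to $s\mathbf 1-\ell\,\mathbf 1_i$ shows that if $g$ ignores $\phi_i$, it ignores $\phi_j$.

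This proves (C4) for $X=Y$. The case of adjacent variables follows, since they share a potential. Lemma 6 now gives at least $\tau(\emptyset)/3$ gates. $\square$

## 5. Lower Bounds when the Answer is Exact

Theorem 1 requires (C4) for the edges of $G_{\mathbf Q}$ that are absent from $G$. No transfer crosses such an edge. We obtain a substitute from second derivatives, which detect the correlation that a summed component creates between its neighbors.

### 5.1 Tameness Review

We call any definable set or function tame. Compositions, derivatives and limits of tame functions are tame, since they are given by first-order formulas. We use the following standard facts, derived in Appendix A.

**Lemma 8** *Let $U$ be a tame open subset of a Euclidean space.*

1. *A tame function on $U$ is twice continuously differentiable on a tame dense open subset.*
2. *Let $a(u,\epsilon)$ be tame on $U\times(0,1)$ and, for each $u$, bounded as $\epsilon\to0$. On a dense open subset of $U$, it converges locally uniformly to a continuous function as $\epsilon\to0$.*

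Let $T$ be the space of vectors $\theta$ whose entries do not depend on the states of the MAP variables. It has one coordinate for each potential and each instantiation of that potential's summed variables. A point $\theta\in T$ defines a distribution $\mu_\theta(\mathbf h)\propto\exp\sum_i\theta_i(\mathbf h)$.

Write $\bar g$ for the restriction of node $g$ to $T$. Gradients are taken in the coordinates of $T$, and are nonnegative. By Lemma 8, the negative orthant of $T$ has a tame dense open subset $T_0$ on which every $\bar g$ is twice continuously differentiable. We remove from $T_0$ the boundaries of the sets $\{\nabla\bar g=0\}$, which are nowhere dense. Then at each point of $T_0$, either $\nabla\bar g\cdot\mathbf 1>0$ or $\bar g$ is locally constant.

For any small $\delta$, not necessarily in $T$, monotonicity gives

$$\bar g(\theta-\|\delta\|_\infty\mathbf 1)\le g(\theta+\delta)\le\bar g(\theta+\|\delta\|_\infty\mathbf 1). \tag{3}$$

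In particular, where $\bar g$ is locally constant, so is $g$.

### 5.2 The MAP Variables

**Lemma 9** *For a dense set of points $\theta\in T_0$, one can choose for each $\mathbf q$ a set of nodes, called active for $\mathbf q$, such that:*

1. *The output is active for every $\mathbf q$. An input is active only if it is compatible with $\mathbf q$.*
2. *If gate $g$ is active for $\mathbf q$, then $\nabla\bar g$ is a nonnegative combination of the gradients $\nabla\bar u$ of its children that are active for $\mathbf q$.*
3. *Let $X,Y\in\mathbf Q$ be equal or adjacent in $G_{\mathbf Q}$, with neither constant over the instantiations for which node $g$ is active. If $\phi_i$ mentions $X$ and $\phi_j$ mentions $Y$, then $\nabla\bar g\cdot\mathbf 1_i=\nabla\bar g\cdot\mathbf 1_j$.*

*Proof:* We linearize the circuit, define the active nodes, and then treat the added edges.

*Linearization.* For a direction $\delta$ in the full parameter space, put

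$$g'(\delta)=\lim_{\epsilon\to0^+}\frac{g(\theta+\epsilon\delta)-g(\theta)}{\epsilon}.$$

By (3) the quotient is bounded as $\epsilon\to0$. Apply Lemma 8(2) to it as a function of $\theta\in T_0$, for every node and every rational $\delta$, setting it to zero where it is undefined. By Baire's theorem, the resulting dense open sets have a dense intersection. Let $\theta$ lie in this intersection.

For $t\in T$, locally uniform convergence shows that the quotient based at $\theta+\epsilon t$ has the same limit as the one based at $\theta$. Therefore

$$g'(\delta+t)=g'(\delta)+\nabla\bar g\cdot t\qquad(t\in T). \tag{4}$$

Any real direction lies between $\delta-\eta\mathbf 1$ and $\delta+\eta\mathbf 1$, with $\delta$ rational and $\eta>0$ arbitrarily small. By monotonicity and (4), the limit $g'$ thus exists in every direction, is continuous and nondecreasing, and satisfies (4) everywhere.

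Each gate also satisfies the following rule:

$$u'(\delta)\le u'(\tilde\delta)\text{ for all children }u\quad\Longrightarrow\quad g'(\delta)\le g'(\tilde\delta). \tag{5}$$

To see this, fix $\eta>0$. Each child is either locally constant or has $u'(\delta)<u'(\tilde\delta+\eta\mathbf 1)$. In both cases $u(\theta+\epsilon\delta)\le u(\theta+\epsilon(\tilde\delta+\eta\mathbf 1))$ for small $\epsilon$. The same inequality then holds for $g$. Let $\epsilon\to0$ and then $\eta\to0$.

*Active nodes.* All instantiations $\mathbf q$ tie at $\theta$, so the output $F$ has

$$F'(\delta)=\max_{\mathbf q}\ell_{\mathbf q}(\delta),\qquad \ell_{\mathbf q}(\delta)=\sum_{\mathbf h}\mu_\theta(\mathbf h)\sum_i\delta_i(\mathbf q\mathbf h).$$

Let $K\supseteq T$ be the subspace on which all the $\ell_{\mathbf q}$ agree. For $\delta\in K$ with $\|\delta\|_\infty<1$, obtain $\delta^{\mathbf q}$ by replacing the entries incompatible with $\mathbf q$ by $-1$. Then $g'(\delta^{\mathbf q})\le g'(\delta)$.

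For each $g$ and $\mathbf q$, equality holds on a relatively closed set, whose boundary is nowhere dense. Choose an open ball $O\subseteq K$ of such vectors $\delta$ that avoids all these boundaries. Call $g$ active for $\mathbf q$ if equality holds throughout $O$. Otherwise the inequality is strict throughout $O$.

We have $F'(\delta^{\mathbf q})\ge\ell_{\mathbf q}(\delta)=F'(\delta)$, so the output is active. An incompatible input has $u'(\delta^{\mathbf q})=-1<u'(\delta)$. This proves part 1.

For part 2, let $g$ be active for $\mathbf q$ and fix $\delta\in O$. Take $t\in T$ with $\nabla\bar u\cdot t\ge0$ for every active child $u$. After scaling $t$ down, every child satisfies $u'(\delta^{\mathbf q})\le u'(\delta+t)$. For active children this follows from (4), and for the others from the strict inequality. By (5) and (4),

$$g'(\delta)=g'(\delta^{\mathbf q})\le g'(\delta+t)=g'(\delta)+\nabla\bar g\cdot t.$$

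So $\nabla\bar g\cdot t\ge0$, and Farkas' lemma gives part 2.

Now let $g$ be active for $\mathbf q$ and $\mathbf q'$, which disagree on $X$. We claim that

$$\nabla\bar g\cdot t=0\quad\text{if $t\in T$ is supported on potentials mentioning $X$ and $\ell_{\mathbf q}(t)=0$.} \tag{6}$$

Write $t=t_1+t_2$, where $t_1$ keeps the entries in which $X$ agrees with $\mathbf q$. Every $\ell_{\mathbf q''}$ vanishes on both parts, so both lie in $K$. The vector $t_1$ vanishes on the entries compatible with $\mathbf q'$, and $t_2$ vanishes on those compatible with $\mathbf q$. Within $O$, a move along either part therefore leaves $g'$ unchanged. Equation (4) gives (6).

Taking $t=\mathbf 1_i-\mathbf 1_j$ proves part 3 when $X=Y$, and hence also when $X$ and $Y$ share a potential.

*Added edges.* Let $Z$ and $Z'$ be variables of one summed component, possibly equal. Let $\pi(\theta)$ and $\pi'(\theta)$ be the probabilities under $\mu_\theta$ that they take their first states. Let $\gamma(\theta)$ be the covariance of these two events.

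The function $\gamma$ is real analytic on $T$ and is not identically zero. This is clear if $Z=Z'$. Otherwise join them by a path of summed variables, and reward consecutive variables for both taking the first state or both taking the second. As the reward grows, $\gamma\to1/4$. We may therefore require all these covariances to be nonzero and still have a dense set of points $\theta$.

Each remaining point has a chosen pattern of active nodes, and there are finitely many patterns. So every nonempty open subset of $T_0$ contains a nonempty open set $V$ in which the points of one pattern are dense. It suffices to finish the proof at the points of $V$ with that pattern.

Let $X,Y\in N(C)$ be as in part 3. By the case $X=Y$, we may choose $\phi_i$ to mention $X$ and some $Z\in C$, and $\phi_j$ to mention $Y$ and some $Z'\in C$. Let $a\in T$ indicate the entries of $\phi_i$ in which $Z$ takes its first state. Define $a'$ likewise from $\phi_j$ and $Z'$. Consider the vector fields

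$$D=a-\pi(\theta)\mathbf 1_i,\qquad D'=a'-\pi'(\theta)\mathbf 1_j.$$

By (6), the derivatives $D\bar g$ and $D'\bar g$ vanish on a dense subset of $V$, and so on all of $V$. Moving along $\mathbf 1_i$ or $\mathbf 1_j$ does not change $\mu_\theta$, so $D\pi'=D'\pi=\gamma$. The second derivatives of $\bar g$ cancel in the commutator, leaving

$$0=D(D'\bar g)-D'(D\bar g)=\gamma\,\bigl(\nabla\bar g\cdot\mathbf 1_i-\nabla\bar g\cdot\mathbf 1_j\bigr).$$

Since $\gamma\neq0$, part 3 follows. $\square$

### 5.3 The Summed Variables

We now let $\mu_\theta$ concentrate on one instantiation $\mathbf h$ at a time. Let $L\subseteq T$ be spanned by the vectors $\mathbf 1_i$ and the transfers of summed variables. Let $p_{\mathbf h}\in T$ be $0$ on the entries compatible with $\mathbf h$ and $-1$ elsewhere. For $\psi\in L$ and $\omega\in T$ with negative entries, and for $r>1$, put

$$\theta_{\mathbf h}(\psi,\omega,r)=r^2\psi+r\,p_{\mathbf h}+\omega.$$

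Define the normalized gradient $n_g=\nabla\bar g/(\nabla\bar g\cdot\mathbf 1)$ at the points of $T_0$ where $\nabla\bar g\ne0$. Put $n_g=0$ elsewhere.

Apply Lemma 8(2), with $\epsilon=1/r$, to all the functions $n_g(\theta_{\mathbf h})$ and to the indicators of the conditions $\theta_{\mathbf h}\in T_0$. We obtain a ball around some $(\psi_0,\omega_0)$ on which they all converge uniformly to continuous limits. For large $r$, each indicator is then constant on the ball. Its value is $1$, because $T_0$ is dense and $\omega$ ranges over an open set.

Let $\nu_g^{\mathbf h}$ be the limit of $n_g(\theta_{\mathbf h})$ at $(\psi_0,\omega_0)$. It is either zero or a nonnegative vector with sum one.

**Lemma 10** *If $\nu_g^{\mathbf h}$ and $\nu_g^{\mathbf h'}$ are nonzero, then $\nu_g^{\mathbf h}\cdot\xi=\nu_g^{\mathbf h'}\cdot\xi$ for every $\xi\in L$.*

*Proof:* Suppose not. After changing the sign of $\xi$ if necessary and adding a multiple of $\mathbf 1$, we have $\nu_g^{\mathbf h}\cdot\xi>0>\nu_g^{\mathbf h'}\cdot\xi$. Put $f(\psi)=\bar g(\theta_{\mathbf h}(\psi,\omega_0,r))$, and define $\tilde f$ likewise from $\mathbf h'$. The entries of $p_{\mathbf h}$ and $p_{\mathbf h'}$ differ by at most one, so

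$$f(\psi-\mathbf 1/r)\le\tilde f(\psi)\le f(\psi+\mathbf 1/r).$$

Fix a small $s>0$ and let $r$ be large. By uniform convergence, throughout a fixed neighborhood of $\psi_0$, the function $f$ increases strictly along $s\xi-(2/r)\mathbf 1$ and $\tilde f$ decreases strictly along $\xi$. Hence

$$f(\psi_0+s\xi-\mathbf 1/r)>f(\psi_0+\mathbf 1/r)\ge\tilde f(\psi_0)>\tilde f(\psi_0+s\xi)\ge f(\psi_0+s\xi-\mathbf 1/r),$$

which is impossible. $\square$

### 5.4 Proof of Theorem 1

For each $\mathbf h$, choose $r_k\to\infty$ and $\omega_k\to\omega_0$ so that Lemma 9 applies at every point $\theta_{\mathbf h}(\psi_0,\omega_k,r_k)$. Pass to a subsequence on which the pattern of active nodes is constant. Along this sequence, $n_g\to\nu_g^{\mathbf h}$.

Declare $g$ live at $\mathbf q\mathbf h$ if

- it is active for $\mathbf q$ in this pattern, and
- $\nu_g^{\mathbf h}$ is nonzero and is supported on the coordinates compatible with $\mathbf h$.

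Say that it ignores $\phi_i$ there if $\nu_g^{\mathbf h}\cdot\mathbf 1_i=0$. We check that this is a trace.

*(C1).* The gradient of the output consists of the marginals of $\mu_\theta$ on the potentials. The term $r^2\psi_0$ does not affect $\mu_\theta$, and the term $rp_{\mathbf h}$ concentrates it on $\mathbf h$. So the limit puts weight $1/m$ on the coordinate of each potential that is compatible with $\mathbf h$. The output is active by Lemma 9(1).

*(C2).* The gradient of an input is a unit vector belonging to its own potential. The support condition forces compatibility with $\mathbf h$, and Lemma 9(1) forces compatibility with $\mathbf q$.

*(C3).* Let gate $g$ be live. By Lemma 9(2), far along the sequence $n_g$ is a convex combination of the nonzero vectors $n_u$ of its active children. Pass to a subsequence on which the coefficients converge. Then $\nu_g^{\mathbf h}$ is a convex combination of nonzero vectors $\nu_u^{\mathbf h}$. These are nonnegative, so each one with a positive coefficient inherits the support condition, and its node is live. If all live children ignore $\phi_i$, then so does $g$.

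*(C4).* Let $g$ be live at $\mathbf x=\mathbf q\mathbf h$, and call $\nu_g^{\mathbf h}\cdot\mathbf 1_i$ the *weight* of $\phi_i$.

First let $X\notin\mathrm{Fix}(A_g,\mathbf x)$ be a summed variable, with state $x$ in $\mathbf h$. Then $g$ is live at an instantiation whose summed part $\mathbf h'$ gives $X$ another state. If distinct potentials $\phi_i$ and $\phi_j$ mention $X$, the support conditions and Lemma 10 give

$$\nu_g^{\mathbf h}\cdot(\mathbf 1_i-\mathbf 1_j)=\nu_g^{\mathbf h}\cdot t^x_{ij}=\nu_g^{\mathbf h'}\cdot t^x_{ij}=0.$$

So all potentials mentioning $X$ have the same weight.

Next, a MAP variable outside $\mathrm{Fix}(A_g,\mathbf x)$ is not constant over the instantiations for which $g$ is active in the pattern of $\mathbf h$. Taking limits in Lemma 9(3) shows that the potentials mentioning it have the same weight. It also shows that weights agree across an edge of $G_{\mathbf Q}$ between two such variables. Any other edge between unfixed variables belongs to $G$, so its ends share a potential. This proves (C4).

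Lemma 6 now gives at least $\tau(\mathbf Q)/3$ gates. $\square$

## 6. Conclusion

For monotone computation, the cost of variable elimination belongs to the problem. On every structure, the constrained width gives the exponent for exact MAP with tame gates. The unconstrained width gives the exponent for Pr, for MPE, and for approximating MAP within a bounded factor.

The bounds concern circuits that compute the value for all settings of real parameters, and the proofs use entries of extremely different magnitudes. They do not cover methods that subtract, divide, branch on comparisons, or exploit properties of particular parameters such as determinism or normalization. They also give no new bounds for Boolean circuits. We do not know whether Theorem 1 holds without tameness.

## Appendix A. Remaining Proofs

### Proof of Lemma 5

We first show that every tree decomposition of $G_{\mathbf Q}$ has a bag that is not small. Suppose all bags of some decomposition are small. Making them cliques gives a chordal graph $G^*\supseteq G_{\mathbf Q}$ whose cliques are all small. A chordal graph has a perfect elimination order ending in any prescribed clique. For each summed component $C$, eliminate $C$ according to such an order of $G^*[C\cup N(C)]$ that ends in $N(C)$. Then eliminate $\mathbf Q$ according to a perfect elimination order of $G^*[\mathbf Q]$. The scope of every product formed is a clique of $G^*$, which contradicts the definition of $\tau(\mathbf Q)$.

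Next choose positive integers $k_X$ such that $\#\mathbf S<\#\mathbf S'$ implies $k(\mathbf S)<k(\mathbf S')$, where $k(\mathbf S)=\sum_{X\in\mathbf S}k_X$. Rounding a large multiple of $\log\#\{X\}$ achieves this. Let $k^*$ be the least value of $k(\mathbf S)$ over sets that are not small. Every small set has $k(\mathbf S)<k^*$.

Form $G'$ from $G_{\mathbf Q}$ by replacing each $X$ with a clique of $k_X$ copies, and joining all copies of adjacent variables. Given a tree decomposition of $G'$, keep in each bag the variables all of whose copies occur there. This is a tree decomposition of $G_{\mathbf Q}$, because every clique lies in a bag and intersections of subtrees are connected. Hence $G'$ has treewidth at least $k^*-1$.

Seymour and Thomas (1993) prove that a graph of treewidth at least $k^*-1$ has a *haven* of order $k^*$. This assigns to each set of fewer than $k^*$ vertices a component of the remaining graph, so that any two assigned components intersect or are joined by an edge. In particular, enlarging the set can only shrink the component. For small $\mathbf S$, apply the haven to all copies of $\mathbf S$. The assigned component consists of the copies of a component of $G_{\mathbf Q}-\mathbf S$, which we take as $\beta(\mathbf S)$. $\square$

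### Proof of Lemma 8

The real field with exponentiation is o-minimal (Wilkie, 1996). The monotonicity and cell decomposition theorems therefore apply (van den Dries, 1998, Chapters 3 and 7). Part 1 follows from $C^2$ cell decomposition by taking the union of the open cells.

For part 2, the function $a(u,\cdot)$ is monotone near zero, so it has a finite limit $a_0(u)$. The functions $a_0$ and

$$b(u,\epsilon)=\min\Bigl\{1,\ \sup_{0<\epsilon'\le\epsilon}|a(u,\epsilon')-a_0(u)|\Bigr\}$$

are tame. Apply cell decomposition with $\epsilon$ as the last coordinate. Every nonempty open subset of $U$ then contains a closed ball $V$ such that $a_0$ is continuous on $V$ and $b$ is continuous on $V\times(0,\epsilon_0)$, for some $\epsilon_0>0$. As $\epsilon\to0$, the function $b$ decreases pointwise to zero. Dini's theorem makes the convergence uniform on $V$. The interiors of these balls form the required dense open set. $\square$

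### Proof of Theorem 4

If the treewidth of $G_{\mathbf Q}$ is bounded, an optimal decomposition can be found in polynomial time (Bodlaender, 1996). The first paragraph of the proof of Lemma 5 turns it into a valid order whose products have boundedly many variables. Elimination then takes polynomial time.

For the converse we use Grohe's (2007) theorem. For a recursively enumerable class of graphs of unbounded treewidth, binary constraint satisfaction on those graphs is W[1]-hard when parameterized by the size of the graph.

Add $N(C)$ to every bag of a decomposition of $G[C]$, and attach the result to a bag containing $N(C)$ in a decomposition of $G_{\mathbf Q}[\mathbf Q]$. Doing so for every $C$ shows that

$$\mathrm{tw}(G_{\mathbf Q})\le\mathrm{tw}(G)+\mathrm{tw}(G_{\mathbf Q}[\mathbf Q])+1.$$

So if the left side is unbounded over $\mathcal C$, one of the two treewidths on the right is unbounded.

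Suppose it is the first. Given a constraint problem on $G$, multiply each constraint, as a zero-one function, into a potential containing its edge. The MAP value is positive exactly when the problem is satisfiable.

Suppose it is the second, and take a constraint problem on $G_{\mathbf Q}[\mathbf Q]$. Enforce the constraints on edges of $G$ directly. For each summed component $C$ with $|N(C)|\ge2$, let a state of a variable in $C$ name a pair in $N(C)$ together with an assignment that satisfies the constraint on that pair. Use zero-one potentials to require that adjacent variables of $C$ be equal, and that each neighboring MAP variable agree with any state that names it. Pin the variables of all other summed components to one state. Forbidden states can be added wherever a variable needs a second state.

Summing over $C$ now counts the satisfied pairs in $N(C)$. The MAP value therefore reaches $\prod_C\binom{|N(C)|}{2}$, taken over the components with $|N(C)|\ge2$, exactly when the problem is satisfiable.

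In both cases a suitable member of $\mathcal C$ is found by enumeration, in time depending only on the graph. The potentials have polynomial size because the scopes are bounded. A polynomial algorithm for MAP would thus imply $\mathrm{FPT}=\mathrm{W}[1]$. $\square$

## References

Atserias, A., Bulatov, A., & Dalmau, V. (2007). On the power of k-consistency. In *Proceedings of ICALP*.

Bodlaender, H. L. (1996). A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing, 25*(6).

Chandrasekaran, V., Srebro, N., & Harsha, P. (2008). Complexity of inference in graphical models. In *Proceedings of UAI*.

Darwiche, A. (2003). A differential approach to inference in Bayesian networks. *Journal of the ACM, 50*(3).

de Campos, C. P. (2011). New complexity results for MAP in Bayesian networks. In *Proceedings of IJCAI*.

de Campos, C. P. (2020). Almost no news on the complexity of MAP in Bayesian networks. In *Proceedings of PGM*, PMLR 138.

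Dechter, R., & Rish, I. (2003). Mini-buckets: A general scheme for bounded inference. *Journal of the ACM, 50*(2).

Garg, A., Göös, M., Kamath, P., & Sokolov, D. (2018). Monotone circuit lower bounds from resolution. In *Proceedings of STOC*.

Graham, R. L., Rothschild, B. L., & Spencer, J. H. (1990). *Ramsey Theory* (2nd edition). Wiley.

Grohe, M. (2007). The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM, 54*(1).

Haken, A., & Cook, S. A. (1999). An exponential lower bound for the size of monotone real circuits. *Journal of Computer and System Sciences, 58*(2).

Jerrum, M., & Snir, M. (1982). Some exact complexity results for straight-line computations over semirings. *Journal of the ACM, 29*(3).

Jukna, S., & Seiwert, H. (2020). Sorting can exponentially speed up pure dynamic programming. *Information Processing Letters, 159–160*.

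Komarath, B., Pandey, A., & Rahul, C. S. (2022). Monotone arithmetic complexity of graph homomorphism polynomials. In *Proceedings of ICALP*.

Korhonen, T. (2021). Lower bounds on dynamic programming for maximum weight independent set. In *Proceedings of ICALP*.

Kwisthout, J., Bodlaender, H. L., & van der Gaag, L. C. (2010). The necessity of bounded treewidth for efficient inference in Bayesian networks. In *Proceedings of ECAI*.

Marx, D. (2010). Can you beat treewidth? *Theory of Computing, 6*.

Moran, S., Snir, M., & Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM, 32*(4).

Park, J. D., & Darwiche, A. (2004). Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research, 21*, 101–133.

Pudlák, P. (1997). Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic, 62*(3).

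Seymour, P. D., & Thomas, R. (1993). Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B, 58*(1).

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Wainwright, M. J., Jaakkola, T. S., & Willsky, A. S. (2005). MAP estimation via agreement on trees: Message-passing and linear programming. *IEEE Transactions on Information Theory, 51*(11).

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society, 9*(4).
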